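# The Super-jet in Stochastic Recursive Control with $C^1$ Data and Compact Controls: An Exact Adjoint Formula and Forward Propagation of Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Shi and Wu proved that, in stochastic recursive control, the adjoint ratio $p/q$ of an optimal control belongs to the first-order super-jet of the value function $V$, and that this super-jet can be larger. We determine the whole super-jet and its evolution. The control domain is compact, and the data are Lipschitz and $C^1$ in the state variables, with jointly continuous derivatives. The diffusion may be controlled and degenerate, and the generator may be non-convex in $z$.

We show that optimal relaxed controls exist and that the super-jet is exactly the set of their mean initial adjoint values. Along every optimal trajectory, the gap between the super-jet and $p/q$, transported by the linearized flow, is a set-valued supermartingale whose linear span is pathwise nonincreasing. Hence $p=V_xq$ at all times, for every initial state outside a countably $(n-1)$-rectifiable set. This set is $\mathcal H^{n-1}$-null if the data are $C^{1,1}$ and the noise fields of all controls are smooth and jointly satisfy Hörmander's condition.

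## I. INTRODUCTION

The maximum principle (MP) attaches an adjoint variable to one optimal control, while the dynamic programming principle (DPP) describes the value function $V$ of the whole problem. When $V$ is smooth, the adjoint variable is its gradient along the optimal state, up to sign. When it is not, the adjoint variable still belongs to the super-jet of $V$. See Zhou [28] for deterministic problems and Yong and Zhou [27] for stochastic ones.

In a recursive problem the cost is given by a backward stochastic differential equation (BSDE), and the MP of Peng [22] involves a second, scalar adjoint process $q$. Shi [24] obtained $p=V_xq$ for smooth $V$. Nie, Shi and Wu [19] removed the smoothness assumption and proved
$$
D_x^{1,-}V(s,\bar X_s)\subset\{p_s/q_s\}\subset D_x^{1,+}V(s,\bar X_s).\tag{1}
$$
They also gave an example in which both inclusions are strict at every time before the horizon. Later work treats second-order jets [20], infinite-dimensional systems [16], [25], and risk-sensitive costs [11]. These results place the adjoint processes of one given optimal control inside a super-jet.

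The example in [19] raises three questions. What are the other elements of the super-jet? Can a gap in (1) open along an optimal trajectory? From how many initial states does a gap occur? We answer them for a compact control domain and $C^1$ data, as specified in (H1)–(H3) below, with no convexity or nondegeneracy assumption.

1. Optimal relaxed controls exist, and
$$D_x^{1,+}V(t,x)=\{\mathbb E\,p_t:\ p\text{ is the adjoint process of an optimal relaxed control}\}.$$
More generally, the super-jets satisfy a DPP of their own, driven by the adjoint equation (Theorem 3.1).
2. The gap in (1), suitably transported, is a supermartingale of convex sets. Almost surely its dimension never increases, so a gap that has closed stays closed (Theorem 3.2).
3. A gap occurs only from initial states at which $V(t,\cdot)$ is not differentiable. From every other state, the adjoint ratios of any minimizing sequence approximate the whole super-jet, uniformly in time in probability. For $C^{1,1}$ data and smooth noise fields, the exceptional states form an $\mathcal H^{n-1}$-null set as soon as the fields of all controls jointly satisfy Hörmander's condition (Theorem 3.3).

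For deterministic problems, the description of super-differentials by dual arcs is due to Subbotina [26] and Cannarsa and Frankowska [7]; see also [9]. Forward propagation of subdifferentials is studied by Cannarsa, Frankowska and Scarinci [8]. These are the closest earlier results known to us.

The main obstacle in the recursive case is the martingale integrand $Z$. It enters both the generator and the adjoint equation nonlinearly, and compactness of the controls in law does not control it. Existence theorems have accordingly used a generator independent of $z$ [3] or a convexity hypothesis [5]. We prove that $V$ is continuously differentiable along the noise of every control. It follows that, along minimizing sequences, $Z$ is asymptotically a continuous function of time, state and control. The compactification method of [12], [15] then applies to the state and the adjoint variables together.

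Section II states the problem and the known results that we use. Section III contains the theorems, their proofs and three examples. Section IV concludes.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Fix $T>0$ and a nonempty compact set $\mathbf U\subset\mathbf R^k$. The data are $b(s,x,u)\in\mathbf R^n$, $\sigma(s,x,u)\in\mathbf R^{n\times d}$, and real functions $f(s,x,y,z,u)$ and $\phi(x)$. We assume the following throughout.

**(H1)** $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(s,u)$.

**(H2)** $f,\phi$ are continuous, and Lipschitz in $(x,y,z)$ uniformly in $(s,u)$.

**(H3)** The first derivatives of $b,\sigma,f,\phi$ in $(x,y,z)$ exist and are jointly continuous in all variables.

Compared with [19], compactness of $\mathbf U$ replaces convexity, and the derivatives are also continuous in $(s,u)$.

A *weak control* on $[t,T]$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$ for that filtration, and a progressive $\mathbf U$-valued process $u$. It is *ordinary* if $W$ generates the filtration. The ordinary controls are those of [19]. The controlled system is
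$$
\begin{aligned}
X_s&=x+\int_t^sb(r,X_r,u_r)\,dr+\int_t^s\sigma(r,X_r,u_r)\,dW_r,\\
Y_s&=\phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r)\,dr-\int_s^TZ_r\,dW_r-(M_T-M_s).
\end{aligned}\tag{2}
$$
Here $M$ is a martingale orthogonal to $W$ with $M_t=0$, and $M=0$ for ordinary controls. The system has a unique square-integrable solution, and the usual $L^2$ stability estimates hold [13]. We write
$$\|Y\|_{\mathcal S}^2=\mathbb E\sup_s|Y_s|^2,\qquad \|Z\|_{\mathcal L}^2=\mathbb E\int_t^T|Z_s|^2ds .$$

**Problem (RSOCP).** Minimize $J(t,x;u):=-\mathbb E\,Y_t$.

Let $V(t,x)$ be the infimum over ordinary controls. A control is *optimal* if its cost equals $V(t,x)$. Put $\mathcal A^uv=\frac12\mathrm{tr}(\sigma\sigma^\top v_{xx})+\langle b,v_x\rangle$.

**Proposition 2.1** ([21], [23], [6]). *The function $V$ is Lipschitz in $x$, uniformly in $t$, and*
$$|V(t,x)-V(t',x)|\le C(1+|x|)|t-t'|^{1/2}.$$
*It is the unique continuous viscosity solution of linear growth of*
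$$
v_t+\min_{u\in\mathbf U}\big\{\mathcal A^uv-f(t,x,-v,-\sigma^\top v_x,u)\big\}=0,\qquad v(T,\cdot)=-\phi.\tag{3}
$$
*Moreover, $-V(t,x)$ is the supremum, over ordinary controls, of the initial value of the BSDE on $[t,t+\delta]$ with terminal value $-V(t+\delta,X_{t+\delta})$.*

We also use two results on additive problems.

**Proposition 2.2** ([17, Ch. 3], [14, Chs. 2–3]). *Let $\ell(s,x,u)$ be continuous with linear growth. The equation*
$$v_t+\min_u\{\mathcal A^uv+\ell\}=0,\qquad v(T,\cdot)=-\phi,$$
*has a unique continuous viscosity solution $v$ of linear growth. For every weak control, $v(s,X_s)+\int_t^s\ell(r,X_r,u_r)\,dr$ is a submartingale.*

**Proposition 2.3** ([12], [15]). *Consider $d\Xi=\beta(s,\Xi,u)\,ds+\varsigma(s,\Xi,u)\,dW$, with a fixed initial point, a compact control domain, and continuous coefficients of linear growth. Suppose that the set of values of $(\beta,\varsigma\varsigma^\top)(s,\xi,\cdot)$ is convex for every $(s,\xi)$. Then the laws of $\Xi$, over all weak controlled solutions, form a compact set.*

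We now define the adjoint processes of a weak control. Derivatives of the data are evaluated along (2), gradients are columns, and $\sigma^j$ is the $j$th column of $\sigma$. Let
$$
d\Phi=b_x\Phi\,ds+\sum_j\sigma_x^j\Phi\,dW^j,\quad\Phi_t=I,\qquad dq=q(f_y\,ds+f_z\,dW),\quad q_t=1.
$$
The matrix $\Psi:=q\Phi^\top$ satisfies
$$
d\Psi=\Psi\Big(b_x^\top+f_yI+\sum_jf_{z_j}(\sigma_x^j)^\top\Big)ds+\sum_j\Psi\big((\sigma_x^j)^\top+f_{z_j}I\big)dW^j.\tag{4}
$$
The suprema of $q$, $q^{-1}$, $|\Psi|$ and $|\Psi^{-1}|$ have all moments bounded, uniformly in the control. Define the right-continuous processes $\pi$ and $p=q\pi$ by
$$
\Psi_s\pi_s=-\mathbb E\Big[\Psi_T\phi_x(X_T)+\int_s^T\Psi_rf_x\,dr\,\Big|\,\mathcal F_s\Big].\tag{5}
$$
Thus $\Psi\pi-\int_t^\cdot\Psi f_x\,dr$ is a martingale starting at $p_t$. For an ordinary control, Itô's formula shows that $(p,q)$ are the adjoint processes of [19], and $p_t$ is deterministic.

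Finally we define relaxed controls. Let $D=(n+1)^2$ and $\kappa=D^2+D+1$. The *relaxed problem* has a $\kappa d$-dimensional Brownian motion. Its control values are $(\alpha_i,u_i)_{i\le\kappa}$, with $\alpha_i\ge0$, $\sum\alpha_i=1$ and $u_i\in\mathbf U$. Its data are $\phi$ and
$$
\begin{aligned}
b^*&=\sum_i\alpha_ib(s,x,u_i),\qquad \sigma^*=\big(\sqrt{\alpha_i}\,\sigma(s,x,u_i)\big)_{i\le\kappa},\\
f^*&=\sum_i\alpha_if\big(s,x,y,z^i/\sqrt{\alpha_i},u_i\big),
\end{aligned}\tag{6}
$$
where terms with $\alpha_i=0$ are zero. A *relaxed control* is a weak control of this problem.

**Remark 2.1.** The data (6) satisfy (H1)–(H3). Indeed, the derivatives of the $i$th term of $f^*$ are $\alpha_if_x$, $\alpha_if_y$ and $\sqrt{\alpha_i}f_z$, which are bounded and continuous, also at $\alpha_i=0$. For these data, the expression minimized in (3) is the $\alpha$-average of the original ones. So both problems have the same equation (3), and hence the same $V$. Every statement proved below for weak controls therefore applies to relaxed controls.

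## III. MAIN RESULTS

The super-jet $D_x^{1,+}V(t,x)$ is the set of $\eta\in\mathbf R^n$ such that
$$V(t,x')\le V(t,x)+\langle\eta,x'-x\rangle+o(|x'-x|).$$
The reverse inequality defines the sub-jet $D_x^{1,-}V(t,x)$. We write
$$
K(t,x)=D_x^{1,+}V(t,x),\qquad N(t,x)=\operatorname{span}\big(K(t,x)-K(t,x)\big).
$$
In all three theorems, (H1)–(H3) hold, $\mathbf U$ is compact, and $(t,x)\in[0,T)\times\mathbf R^n$.

**Theorem 3.1.**

*(i) No weak or relaxed control has cost below $V(t,x)$, and an optimal relaxed control exists. An optimal weak control exists if, for every $(s,x',y,\eta)$, the following set is convex:*
$$\big\{(b,\sigma\sigma^\top,r):\ u\in\mathbf U,\ r\ge-f(s,x',y,\sigma^\top\eta,u)\big\},$$
*where $b,\sigma$ are evaluated at $(s,x',u)$.*

*(ii) The super-jet is the set of all $\mathbb E\,p_t$, taken over the optimal relaxed controls.*

*(iii) For every $s\in[t,T]$,*
$$
K(t,x)=\Big\{\mathbb E\Big[\Psi_s\eta-\int_t^s\Psi_rf_x\,dr\Big]\Big\},\tag{7}
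$$
*where the control ranges over the optimal relaxed controls and $\eta$ over the $\mathcal F_s$-measurable selections of $K(s,X_s)$.*

**Theorem 3.2.** *Fix an optimal weak or relaxed control. Define the transported gap and its support function by*
$$
G_s=\Psi_s\big(K(s,X_s)-\pi_s\big),\qquad g_s(\xi)=\max_{\eta\in G_s}\langle\eta,\xi\rangle .
$$

*(i) Almost surely, $\pi_s\in K(s,X_s)$ for all $s$. For stopping times $\rho\le\tau$ with values in $[t,T]$,*
$$
\mathbb E[g_\tau(\xi)\mid\mathcal F_\rho]\le g_\rho(\xi),\qquad\xi\in\mathbf R^n.\tag{8}
$$

*(ii) Almost surely,*
$$
\Psi_rN(r,X_r)\subset\Psi_sN(s,X_s)\qquad\text{for all }t\le s\le r\le T.\tag{9}
$$
*In particular, $\dim K(s,X_s)$ is nonincreasing and $\operatorname{span}G_s$ takes at most $n+1$ values. The times at which (1) is strict form an interval starting at $t$, possibly empty.*

**Theorem 3.3.** *The following are equivalent.*

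*(a) $V(t,\cdot)$ is differentiable at $x$.*

*(b) All optimal relaxed controls have the same $\mathbb E\,p_t$.*

*(c) For every optimal weak or relaxed control, almost surely,*
$$D_x^{1,-}V(s,X_s)=\{p_s/q_s\}=D_x^{1,+}V(s,X_s)\qquad\text{for all }s\in[t,T].$$

*(d) For every minimizing sequence $u^j$ of ordinary controls,*
$$\sup_{s\in[t,T]}\ \max_{\eta\in K(s,X^j_s)}|\eta-p^j_s/q^j_s|\to0\quad\text{in probability}.$$

*The set $\Sigma_t$ of states where these properties fail is countably $(n-1)$-rectifiable.*

*Suppose further that the derivatives in (H3) are uniformly Lipschitz in $(x,y,z)$ and that the fields $\sigma^j(t,\cdot,u)$ are $C^\infty$. Then, at $\mathcal H^{n-1}$-almost every $x\in\Sigma_t$, the space $N(t,x)$ is orthogonal to the Lie algebra generated by $\{\sigma^j(t,\cdot,u):j\le d,\ u\in\mathbf U\}$. If this algebra spans $\mathbf R^n$ at every point, then $\mathcal H^{n-1}(\Sigma_t)=0$.*

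The proofs rest on five lemmas and on the following elementary fact.

**(F)** Let $\Theta,\Theta'$ be bounded in $\|\cdot\|_{\mathcal L}$, and let $\|\Theta'-\Theta\|_{\mathcal L}\to0$. If $\chi$ is bounded and continuous, then $\chi(s,\Theta',u)-\chi(s,\Theta,u)\to0$ in $L^m(ds\otimes d\mathbf P)$ for every $m<\infty$, uniformly in the control.

This follows from Chebyshev's inequality and uniform continuity on compact sets.

### A. Variation of the initial state

For $|\xi|\le1$ and $0<h\le1$, let $X^h$ be the state started from $x+h\xi$ under the same control. The first lemma is the duality computation of [19], made uniform in the control and extended to supersolutions.

**Lemma 3.1.** *Let $|x|\le R$. Let $(Y',Z',M')$ solve the BSDE in (2) along $X^h$, with an extra term $A'_T-A'_s$ on the right. Here $A'$ is adapted, continuous, nondecreasing and square-integrable, with $A'_t=0$. Assume that $\|Y'-Y\|_{\mathcal S}+\|Z'-Z\|_{\mathcal L}\le ch$, and set*
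$$
D^h_s=h^{-1}q_s(Y'_s-Y_s)+\langle\Psi_s\pi_s,\xi\rangle .
$$
*Then $D^h=\mathcal N-h^{-1}\int_t^\cdot q\,dA'+\mathcal R$, where $\mathcal N$ is a martingale, $\mathcal R_t=0$, and*
$$
\|h^{-1}(X^h-X)-\Phi\xi\|_{\mathcal S}+\mathbb E\sup_s|\mathcal R_s|+\mathbb E|D^h_T|\le\omega(h).\tag{10}
$$
*The modulus $\omega$ depends only on the data, $R$ and $c$.*

*Proof.* Let hats denote differences between the two solutions. The process $\hat X/h$ solves the equation of $\Phi\xi$, with $b_x,\sigma_x$ replaced by their averages over the segment $[X,X^h]$. Fact (F) and Gronwall's inequality bound the first term of (10).

Write $\hat f=\langle f_x,\hat X\rangle+f_y\hat Y+\langle f_z,\hat Z\rangle+\varepsilon$. Then $|\varepsilon|\le\delta(|\hat X|+|\hat Y|+|\hat Z|)$, where $\delta$ is bounded and tends to zero in $L^4(ds\otimes d\mathbf P)$ by (F). Hölder's inequality gives $\mathbb E\int q|\varepsilon|\,ds=o(h)$. By Itô's formula and the orthogonality of $M,M'$ to $W$,
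$$
d(q\hat Y)=-q\big(\langle f_x,\hat X\rangle+\varepsilon\big)ds-q\,dA'+d(\text{martingale}).
$$
Divide by $h$ and add the martingale $\langle\Psi\pi-\int\Psi f_x\,dr,\xi\rangle$. This gives the decomposition, with
$$\mathcal R=-\int_t^\cdot q\big(\langle f_x,\hat X/h-\Phi\xi\rangle+\varepsilon/h\big)dr.$$
Finally,
$$D^h_T=q_T\big[h^{-1}(\phi(X^h_T)-\phi(X_T))-\langle\phi_x(X_T),\Phi_T\xi\rangle\big],$$
which tends to zero in $L^1$ by the same argument. All bounds are uniform in $t$, $\xi$ and the control. $\square$

Take $A'=0$, so that the assumption of the lemma is the usual stability estimate. Taking expectations, we obtain moduli $\omega_R$ such that, for $|x|,|x'|\le R$,
$$
|J(t,x';u)-J(t,x;u)-\langle\mathbb E\,p_t,x'-x\rangle|\le|x'-x|\,\omega_R(|x'-x|).\tag{11}
$$
Let $K^0(t,x)$ be the set of limits of $p^j_t$ along minimizing sequences of ordinary controls. It is nonempty, compact and uniformly bounded. The next lemma is Danskin's envelope argument [10].

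**Lemma 3.2.** *We have $K=\operatorname{co}K^0$. For $\eta\in K(t,x)$ and $|x|,|x'|\le R$,*
$$
V(t,x')\le V(t,x)+\langle\eta,x'-x\rangle+|x'-x|\,\omega_R(|x'-x|).\tag{12}
$$
*The one-sided directional derivatives of $V(t,\cdot)$ exist, and*
$$V'(t,x;\xi)=\min_{\eta\in K(t,x)}\langle\eta,\xi\rangle.$$
*The map $K$ has closed graph on $[0,T]\times\mathbf R^n$. The sub-jet is nonempty exactly when $K(t,x)$ is a singleton, and $V(t,\cdot)$ is then differentiable at $x$.*

*Proof.* Passing to the limit in (11) gives (12) for $\eta\in K^0$, and hence for $\eta\in\operatorname{co}K^0$.

Let $h_j\downarrow0$, and choose $u^j$ to be $h_j^2$-optimal at $x+h_j\xi$. This sequence is minimizing at $x$, and (11) gives
$$
V(t,x+h_j\xi)-V(t,x)\ge h_j\langle p^j_t,\xi\rangle+o(h_j).
$$
Therefore $V'(t,x;\xi)=\min_{K^0}\langle\cdot,\xi\rangle$. Every $\eta\in K$ satisfies $\langle\eta,\xi\rangle\ge V'(t,x;\xi)$ for all $\xi$, so $\eta\in\operatorname{co}K^0$.

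The graph is closed by (12) and the continuity of $V$. An element of the sub-jet must equal every element of $K$. Conversely, if $K$ is a singleton, then the Lipschitz function $V(t,\cdot)$ is Gâteaux differentiable at $x$, and hence differentiable there. $\square$

### B. Differentiability along the noise

For $C^2$ data, second-derivative bounds along the noise go back to Krylov [17] and Lions [18]. Here the data are only $C^1$ in $x$ and continuous in time. We use Brownian scaling, in the spirit of the time changes of [4].

**Lemma 3.3.**

*(i) For $T'<T$, we have $V(t+h,x)-V(t,x)=o(\sqrt h)$, uniformly for $t\le T'$ and $|x|\le R$.*

*(ii) For all $(t,x,u)$, the space $N(t,x)$ is orthogonal to the columns of $\sigma(t,x,u)$. Consequently*
$$
\zeta(t,x,u):=-\sigma(t,x,u)^\top\eta,\qquad\eta\in K(t,x),
$$
*is well defined and continuous on $[0,T]\times\mathbf R^n\times\mathbf U$, with linear growth.*

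*Proof.* Extend the data to $[-1,T]$ by keeping them constant for negative times.

Consider the BSDE of Proposition 2.1 on $[r,r+\delta]$, with $X_r=x$. Its terminal value is within $C\sqrt\delta$ of a constant in $L^2$, so $\mathbb E\int|Z|^2ds\le C\delta$. The generator therefore contributes $O(\delta)$, and
$$
V(r,x)=\inf_u\mathbb E\,V(r+\delta,X_{r+\delta})+O(\delta).\tag{13}
$$

(i) Fix $m>1$. Let $\mathcal Q$ be the set of laws of $\int_0^1\sigma(t,x,u_s)\,dW_s$ over ordinary controls, with $(t,x)$ frozen. Apply (13) on $[t,t+mh]$ and on $[t+h,t+mh]$. Freezing the coefficients changes the final state by $o(\sqrt h)$ in $L^2$. Brownian scaling then gives
$$
\begin{aligned}
V(t,x)&=\inf_{\mu\in\mathcal Q}\int V\big(t+mh,\,x+\sqrt{mh}\,y\big)\,\mu(dy)+o(\sqrt h),\\
V(t+h,x)&=\inf_{\mu\in\mathcal Q}\int V\big(t+mh,\,x+\sqrt{(m-1)h}\,y\big)\,\mu(dy)+o(\sqrt h).
\end{aligned}
$$
For fixed $m$, the errors are uniform in $t\le T'$ and $|x|\le R$. Since $V$ is Lipschitz in $x$, the two infima differ by at most $C\sqrt h(\sqrt m-\sqrt{m-1})$. Let $h\to0$, and then $m\to\infty$.

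(ii) The case $t=T$ is trivial, since $K(T,x)=\{-\phi_x(x)\}$. For $t<T$, use the constant control $u$ in (13) on $[t-h,t]$. With $\gamma$ a standard Gaussian vector and $\sigma=\sigma(t,x,u)$,
$$
V(t-h,x)\le\mathbb E\,V(t,x+\sqrt h\,\sigma\gamma)+o(\sqrt h).
$$
By (i) and dominated convergence, $\mathbb E\,V'(t,x;\sigma\gamma)\ge0$. The symmetry of $\gamma$ turns this into
$$
\mathbb E\max_{\eta,\eta'\in K(t,x)}\langle\eta-\eta',\sigma\gamma\rangle\le0 .
$$
Hence $\sigma^\top(\eta-\eta')=0$ for all $\eta,\eta'\in K(t,x)$. The function $\zeta$ is continuous because $K$ is bounded and has closed graph. $\square$

### C. Reduction to an additive cost

Define the continuous function
$$
\ell(s,x,u)=-f\big(s,x,-V(s,x),\zeta(s,x,u),u\big),
$$
which has linear growth. For any weak control, put $\tilde Y_s=-V(s,X_s)$ and $\tilde Z_s=\zeta(s,X_s,u_s)$.

**Lemma 3.4.** *There is an adapted continuous nondecreasing process $A$, with $A_t=0$, such that*
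$$
\tilde Y_s=\phi(X_T)+\int_s^Tf(r,X_r,\tilde Y_r,\tilde Z_r,u_r)\,dr+A_T-A_s-\int_s^T\tilde Z_r\,dW_r.\tag{14}
$$
*Moreover:*

*(i) $\tilde Y\ge Y$, and $J(t,x;u)\ge V(t,x)$.*

*(ii) The control is optimal if and only if*
$$\mathbb E\Big[\int_t^T\ell(s,X_s,u_s)\,ds-\phi(X_T)\Big]\le V(t,x).$$
*In that case $A=0$ and $(Y,Z,M)=(\tilde Y,\tilde Z,0)$.*

*(iii) Along any minimizing sequence, $\mathbb EA_T^2+\|Y-\tilde Y\|_{\mathcal S}+\|Z-\tilde Z\|_{\mathcal L}\to0$.*

*Proof.* If a test function $\varphi$ touches $V$ from above or below, then $\varphi_x\in K$ at the contact point, by Lemma 3.2. Thus $-\sigma^\top\varphi_x=\zeta$ there, and $V$ solves the equation of Proposition 2.2. It follows that
$$
S_s=V(s,X_s)+\int_t^s\ell\,dr+\int_t^s\tilde Z\,dW
$$
is a continuous submartingale. We show that its quadratic variation vanishes.

Fix $T'<T$, and let $\Delta=S_{r+h}-S_r$ with $r\le T'$. Let $\eta_r$ be the element of least norm in $K(r,X_r)$. Lemma 3.3(i) and (12) give
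$$
V(r+h,X_{r+h})-V(r,X_r)\le\langle\eta_r,X_{r+h}-X_r\rangle+e,\qquad\|e\|_{L^2}=o(\sqrt h),
$$
uniformly in $r$. Large values of $X$ are handled here by the bounds of Proposition 2.1 and moment estimates.

We have $\sigma(r,X_r,u_s)^\top\eta_r=-\zeta(r,X_r,u_s)$ for every $s$. By continuity of $\sigma$ and $\zeta$,
$$
\Big\|\langle\eta_r,X_{r+h}-X_r\rangle+\int_r^{r+h}\tilde Z\,dW\Big\|_{L^2}=o(\sqrt h).
$$
Therefore $\mathbb E\Delta^+=o(\sqrt h)$. Since $\mathbb E\Delta\ge0$, we also get $\mathbb E|\Delta|=o(\sqrt h)$. Proposition 2.1 gives $\|\Delta\|_{L^4}\le C\sqrt h$. Interpolation yields $\mathbb E\Delta^2=o(h)$, uniformly in $r\le T'$.

Summing over partitions shows that $S$ has zero quadratic variation. So $A=S-S_t$ is nondecreasing, which proves (14). By (14), all moments of $A_T$ are bounded uniformly in the control, and
$$
\mathbb EA_T=\mathbb E\Big[\int_t^T\ell\,ds-\phi(X_T)\Big]-V(t,x).\tag{15}
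$$

Now subtract (2) from (14) and linearize the generator. There is a positive solution $\Gamma$ of a scalar linear equation with bounded coefficients, with $\Gamma_t=1$, such that
$$
\Gamma_s(\tilde Y_s-Y_s)=\mathbb E\Big[\int_s^T\Gamma\,dA\,\Big|\,\mathcal F_s\Big].
$$
This proves (i), and shows that optimality is equivalent to $A=0$. Then (ii) follows from (15) and uniqueness for the BSDE.

For (iii), the Cauchy–Schwarz inequality gives
$$
(\mathbb EA_T^{1/2})^2\le\big(J(t,x;u)-V(t,x)\big)\,\mathbb E\sup_s\Gamma_s^{-1}\to0 .
$$
With the moment bounds, this implies $\mathbb EA_T^2\to0$. The BSDE stability estimate, applied to $\tilde Y+A$ and $Y$, completes the proof. $\square$

**Lemma 3.5.** *Suppose that $M=0$ and $\|\tilde Y-Y\|_{\mathcal S}\le h$. Then Lemma 3.1 applies to*
$$Y'=-V(\cdot,X^h),\qquad Z'=\zeta(\cdot,X^h,u),\qquad M'=0,$$
*with $c$ depending only on the data. In particular, $D^h-\mathcal R$ is a supermartingale.*

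*Proof.* Lemma 3.4, applied at $x+h\xi$, provides $A'$. Since $V$ is Lipschitz in $x$, we have $\|\hat Y\|_{\mathcal S}\le Ch$. The equation for $\hat Y$ gives $\|A'_T\|_{L^2}\le C(h+\|\hat Z\|_{\mathcal L})$. Itô's formula for $\hat Y^2$ gives
$$
\|\hat Z\|_{\mathcal L}^2\le Ch^2+Ch\|\hat Z\|_{\mathcal L}+Ch\|A'_T\|_{L^2}.
$$
Hence $\|\hat Z\|_{\mathcal L}\le Ch$. $\square$

### D. Proofs of the theorems

*Proof of Theorem 3.2.* (i) By Lemma 3.4(ii), Lemma 3.5 applies for every $h$. For any stopping time $\tau$, the first bound in (10), Lemma 3.2 and dominated convergence give
$$
D^h_\tau\longrightarrow-q_\tau V'(\tau,X_\tau;\Phi_\tau\xi)+\langle\Psi_\tau\pi_\tau,\xi\rangle=g_\tau(-\xi)\qquad\text{in }L^1 .
$$
Apply optional sampling to $D^h-\mathcal R$ and let $h\to0$. This proves (8), by homogeneity in $\xi$.

Since $G_T=\{0\}$, inequality (8) gives $g_s\ge0$, that is, $\pi_s\in K(s,X_s)$, almost surely for each $s$. Right-continuity of $\pi$ and closedness of the graph of $K$ extend this to all $s$ at once.

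(ii) Put $L_s=\operatorname{span}G_s=\Psi_sN(s,X_s)$. Identifying a subspace with its orthogonal projection, this is an optional process.

By approximation with simple functions, (8) holds for bounded $\mathcal F_\rho$-measurable $\xi$. Choose for $\xi$ the projection of a coordinate vector onto $L_\rho^\perp$. Then $g_\rho(\pm\xi)=0$. Since $g_\tau\ge0$, it follows that $g_\tau(\pm\xi)=0$ almost surely. Thus $L_\tau\subset L_\rho$ almost surely. By the optional section theorem, for each stopping time $\rho$,
$$
L_r\subset L_\rho\quad\text{for all }r\ge\rho,\qquad\text{almost surely.}\tag{16}
$$

In particular, $L$ is nonincreasing along rational times. For $s<T$, the space $L_a$ is therefore the same for all rational $a>s$ close enough to $s$. Call it $L_{s+}$. The process $L_{\cdot+}$ is adapted and right-continuous, hence optional. By (16), $L_{\rho+}\subset L_\rho$ almost surely on $\{\rho<T\}$, for every stopping time $\rho$. A second use of the section theorem gives $L_{s+}\subset L_s$ for all $s<T$, almost surely.

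For $s<r$, choose a rational $a\in(s,r)$. Then $L_r\subset L_a\subset L_{s+}\subset L_s$, which is (9). The remaining assertions follow from Lemma 3.2 and the invertibility of $\Psi$. $\square$

*Proof of Theorem 3.1.* The lower bound in (i) is Lemma 3.4(i). We first show that every $\eta\in K^0(t,x)$ equals $\mathbb E\,p_t$ for some optimal relaxed control.

Take a minimizing sequence of ordinary controls $u^j$ with $p^j_t\to\eta$. Let $\tilde\Psi$ solve (4) with the derivatives of $f$ evaluated at $(s,X_s,-V(s,X_s),\zeta(s,X_s,u_s),u_s)$. Write $\tilde f_x$ for the corresponding value of $f_x$, and set
$$
\mathcal I_s=\int_t^s\tilde\Psi\tilde f_x\,dr,\qquad\Lambda_s=\int_t^s\ell\,dr .
$$
By Lemma 3.4(iii), fact (F) and Gronwall's inequality, $\|\Psi^j-\tilde\Psi^j\|_{\mathcal S}\to0$. Using also (5) and (15), we get
$$
-\mathbb E\big[\tilde\Psi^j_T\phi_x(X^j_T)+\mathcal I^j_T\big]\to\eta,\qquad\mathbb E\big[\Lambda^j_T-\phi(X^j_T)\big]\to V(t,x).\tag{17}
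$$

The vector $\Xi=(X,\tilde\Psi,\mathcal I,\Lambda)\in\mathbf R^D$ solves a forward controlled equation. Its coefficients $\beta,\varsigma$ have linear growth, and they are continuous by Lemma 3.3(ii).

Form the same equation for the relaxed problem. There
$$\zeta^*=\big(\sqrt{\alpha_i}\,\zeta(\cdot,u_i)\big)_{i\le\kappa}.$$
By (4) and (6), the drift is $\sum_i\alpha_i\beta(\cdot,u_i)$ and the diffusion matrix is $(\sqrt{\alpha_i}\,\varsigma(\cdot,u_i))_i$. So the relaxed drift and covariance pairs are the $\kappa$-term convex combinations of the original pairs. By Carathéodory's theorem and the choice of $\kappa$, they form a convex set.

Each $\Xi^j$ has the law of a solution of the relaxed equation, with $\alpha_1=1$. By Proposition 2.3, a subsequence converges in law to a solution $\Xi$ driven by a relaxed control. Moments are uniformly bounded, so (17) passes to the limit.

The second limit in (17) and Lemma 3.4(ii) show that this control is optimal, with $(Y,Z)=(\tilde Y,\tilde Z)$. Consequently $\Psi=\tilde\Psi$, and the first limit says that $\mathbb E\,p_t=\eta$. Since $K^0$ is nonempty, an optimal relaxed control exists.

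Now assume the convexity condition in (i). At each $(s,x')$, the function $\zeta$ has the form $\sigma^\top\eta$ with a single $\eta$ for all $u$. Filippov's selection lemma therefore replaces the optimal relaxed control by a progressive $\mathbf U$-valued process with the same $(b,\sigma\sigma^\top)$ and no larger $\ell$. On an extension of the probability space, $X$ solves the original state equation with this control. It is optimal by Lemma 3.4(ii).

(ii) By Lemma 3.2, any element of $K(t,x)$ is a finite convex combination of elements of $K^0(t,x)$. Take the disjoint union of the corresponding probability spaces, with those weights and an $\mathcal F_t$-measurable index. This gives an optimal relaxed control with the required value of $\mathbb E\,p_t$. The converse inclusion follows from Theorem 3.2(i) and the convexity of $K(t,x)$.

(iii) With $\eta=\pi_s$, the expectation in (7) equals $\mathbb E\,p_t$. So (ii) gives the inclusion $\subset$. For a general selection $\eta$, the expectation equals $\mathbb E\,p_t+\mathbb E[\Psi_s(\eta-\pi_s)]$. By (8), its scalar product with any $\xi$ is at most
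$$\mathbb E\big[\langle p_t,\xi\rangle+g_t(\xi)\big]=\max_{K(t,x)}\langle\cdot,\xi\rangle.$$
It therefore belongs to $K(t,x)$. $\square$

*Proof of Theorem 3.3.* Theorem 3.1(ii) and Lemma 3.2 give (a)$\Leftrightarrow$(b). Theorem 3.2 gives (a)$\Rightarrow$(c). Each of (c) and (d) implies (a) on taking $s=t$; for (c) we use the existence of an optimal relaxed control.

Assume (a), and let $u^j$ be minimizing. Then $p^j_t\to V_x(t,x)$, because $K^0(t,x)$ is a singleton. For fixed $h$, Lemma 3.5 applies to $u^j$ for all large $j$. In what follows we let $j\to\infty$ and then $h\to0$. We have
$$
D^h_t=h^{-1}\big(J(t,x;u^j)-V(t,x+h\xi)\big)+\langle p^j_t,\xi\rangle\to0 .
$$
By (10), both endpoint values of the supermartingale $D^h-\mathcal R$ tend to zero in $L^1$. Doob's maximal inequalities give $\sup_s|D^h_s|\to0$ in probability.

Since $\tilde Y\ge Y$, inequality (12) and the first bound in (10) give
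$$
\max_{\eta\in K(s,X^j_s)}\langle\Psi^j_s(\pi^j_s-\eta),\xi\rangle\le D^h_s+o(1),
$$
where the error tends to zero in probability, uniformly in $s$. Take for $\xi$ the coordinate vectors and their negatives, and use the moment bound for $\sup|\Psi^{-1}|$. This proves (d).

By (12), $V(t,\cdot)$ is locally semiconcave with a modulus. Its set of non-differentiability points is therefore countably $(n-1)$-rectifiable [2], [9].

Now suppose that the derivatives of the data are Lipschitz. In the proof of Lemma 3.1, with $A'=0$ and an ordinary control, we then have
$$\|\hat X-h\Phi\xi\|_{\mathcal S}\le Ch^2,\qquad|\varepsilon|\le C(|\hat X|^2+|\hat Y|^2+|\hat Z|^2).$$
The $L^4$ estimates for SDEs and BSDEs [13] give $\mathbb E\int q|\varepsilon|\,ds\le Ch^2$ and $\mathbb E|D_T^h|\le Ch$. So (12) holds with a linear modulus, and $V(t,\cdot)-C|\cdot|^2$ is concave.

By Alberti's theorem [1], the non-differentiability points of a concave function are covered by countably many $C^2$ hypersurfaces, up to an $\mathcal H^{n-1}$-null set. Fix one such hypersurface $\mathcal M$, locally given by $\{\psi=0\}$ with $\psi\in C^2$ and $\nabla\psi\neq0$.

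Let $E$ be the set of density points of $\Sigma_t\cap\mathcal M$ that lie in $\Sigma_t$ and at which $V(t,\cdot)|_{\mathcal M}$ is differentiable. By the theorems of Lebesgue and Rademacher, $E$ has full measure in $\Sigma_t\cap\mathcal M$. For $x\in E$ and $\xi$ tangent to $\mathcal M$, we have $V'(t,x;\xi)=-V'(t,x;-\xi)$. Hence $N(t,x)$ is the normal line to $\mathcal M$. By Lemma 3.3(ii), every field $\sigma^j(t,\cdot,u)$ is tangent to $\mathcal M$ on $E$.

We finish with the standard argument for characteristic sets. Let two smooth fields $F_1,F_2$ be tangent to $\mathcal M$ on $E$. The $C^1$ functions $F_i\psi$ vanish on $E$, and every point of $E$ is a density point of $E$. Their tangential differentials thus vanish on $E$. It follows that $F_1F_2\psi=F_2F_1\psi=0$ on $E$, so $[F_1,F_2]$ is tangent there too. By induction, the whole Lie algebra is tangent to $\mathcal M$ on $E$. If it spans $\mathbf R^n$ everywhere, $E$ is empty. $\square$

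**Remark 3.1.** Combining (9) with Lemma 3.3(ii), we find that, almost surely,
$$
N(s,X_s)\perp\Phi_s\Phi_r^{-1}\sigma^j(r,X_r,u)\qquad\text{for all }t\le r\le s,\ j\le d,\ u\in\mathbf U .
$$
This includes control values that the optimal control never uses. For instance, let $b=Fx+b_0(s,u)$ and $\sigma=\sigma(u)$, and suppose that the vectors $F^i\sigma^j(u)$, $i\ge0$, span $\mathbf R^n$. Then (1) is an equality at all times $s>t$, from every initial state.

### E. Examples

**Example 3.1.** The example of [19] has $\mathbf U=[0,1]$, $b=xu$, $\sigma=x$, $f=x-y$ and $\phi=x$. There $K(s,0)=[-1-(T-s),-1]$.

From $x=0$ every control is optimal. By (5), the constant control $u\equiv c$ has
$$
p_t=-e^{(c-1)(T-t)}-\int_0^{T-t}e^{(c-1)r}\,dr .
$$
As $c$ runs through $[0,1]$, these values fill the super-jet, as Theorem 3.1 predicts. For $c=0$, the gap is
$$G_s=e^{-\frac32(s-t)+W_s-W_t}\,[-(T-s),0],$$
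which is a set-valued supermartingale.

**Example 3.2.** Relaxed controls cannot be omitted from Theorem 3.1(ii). Take $n=2$, $\mathbf U=[-1,1]$, $b=(u,0)$, $\sigma=0$, $\phi=0$ and
$$
-f=\frac{x_1^2}{1+x_1^2}+u^2(1-u^2)+x_2u^2 .
$$
Minimizing pointwise and switching rapidly between $\pm1$ gives $V(t,0,x_2)=(T-t)\min(0,x_2)$.

From the origin, the only optimal weak control is $u\equiv0$, and its adjoint value is $0$. The super-jet also contains $(0,T-t)$. This is the adjoint value of the optimal relaxed control with equal weights on $\pm1$.

**Example 3.3.** Under Hörmander's condition, the set $\Sigma_t$ need not be empty. Take $n=d=2$, $u_0\in[0,1]$, $(u_1,u_2)$ in the closed unit disc, $b=0$, $\phi=0$ and
$$
\sigma=u_0\operatorname{diag}(1,\sin x_1),\qquad-f=4Tu_0^2+u_1\sin x_2+u_2\sin^2x_1 .
$$
The fields $\partial_1$ and $\sin x_1\,\partial_2$, together with their bracket, span $\mathbf R^2$ everywhere.

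Let $v_\epsilon=-(\sin^2x_2+\sin^4x_1+\epsilon)^{1/2}$. For $\epsilon>0$, direct differentiation gives
$$\partial_{11}v_\epsilon+\sin^2x_1\,\partial_{22}v_\epsilon\ge-7.$$
Since $-f\ge4Tu_0^2+v_\epsilon$, Itô's formula gives $J\ge(T-t)v_\epsilon(x)$ for every control. The value $(T-t)v_0(x)$ is attained with $u_0=0$. Thus $V=(T-t)v_0$. An optimal trajectory rests at the origin, and (1) is strict there for all $s<T$.

## IV. CONCLUDING REMARKS

For $C^1$ data and a compact control domain, the first-order connection between the MP and the DPP is an identity. The super-jet consists of the mean initial adjoint values of the optimal relaxed controls, and (7) carries it backward in time. A gap in (1) can be inherited from the initial state, but almost surely it does not open later.

We have not treated non-compact control domains or data that are only Lipschitz. We also make no claim about the second classical relation of [24], which links the martingale part of $p$ to $V_{xx}$. Finally, Theorem 3.1 provides optimal controls in the weak or relaxed sense, and does not assert that they are adapted to the driving Brownian motion.
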